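# Convergence and Exact Asymptotics of Online Low-rank and Structured Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Low-rank and Structured Sparse Decomposition (O-LSD) separates each video frame into background and foreground while learning a background basis $L_t$. Zhang, Jia, Hu and Chanussot stated that its cost converges for independent frames, and argued that stationarity fails. We prove convergence and stationarity with no hypothesis on the iterates. The result holds for almost every initial state and every bounded, nondegenerate stream whose empirical distribution converges faster than all powers of $1/\log t$. The basis itself diverges, with $L_t^TL_t/(2\lambda_1\log t)\to I$, so the compactness and strong convexity used in existing theory both fail. For quantized frames, the background subspace converges to a single critical subspace, and the cost converges at the exact rate $1/\log t$. The main tool is that every O-LSD step is injective and expands volume.

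## I. Introduction

Moving objects in a satellite video can be detected by writing the frames as a low-rank background plus a sparse foreground. Robust PCA [2] uses a pixel-wise penalty for this purpose, and LSD [3] penalizes groups of neighboring pixels. Both need the whole video at once. Their online versions, OR-PCA [4] and O-LSD [1], encode one frame at a time and then update the basis by minimizing a quadratic surrogate.

The theory of such methods begins with Mairal et al. [5], [6]. They prove convergence to the stationary set for independent data, a compact constraint set and uniformly strongly convex surrogates. Related analyses are given for OR-PCA, where convergence to the batch optimum is asserted [4], and for subspace clustering [7]. Lyu, Needell and Balzano [8] allow Markovian data. Lyu [9] obtains rates, and admits weaker surrogates by adding a proximal term or a trust region. Powell and Lyu [10] allow recurrent sampling from a finite data set, for a method that stores one surrogate per sample.

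For O-LSD with bounded independent frames, [1, Sec. II-E] states that the surrogate, empirical and expected costs have a common limit, and that $\|L_{t+1}-L_t\|_F=O(1/t)$. The proofs rely on boundedness of $L_t$, which is deduced in [1, App. B] from an upper bound on a matrix that is then inverted. We show that the basis is in fact unbounded and that the $O(1/t)$ estimate is false. The curvature of the surrogate also tends to zero, so the results of [5], [6], [8], [9] do not apply.

**Table I. Convergence results for online factorization**

| Work | Data | Needed of the iterates | Conclusion |
|---|---|---|---|
| [5], [6] | i.i.d. | compactness, strong convexity | stationary limit points |
| [8], [9] | Markov | compactness; strong convexity or added regularization | stationary limit points; rates in [9] |
| [1] | i.i.d. | boundedness | costs converge |
| This paper | i.i.d., any initial state | nothing | costs converge; critical limit subspaces |
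| This paper | dependent or deterministic, almost every initial state | nothing | also the exact growth of the basis; for quantized frames, a single limit and the exact rate |

Our contributions are as follows.

1. We prove the three statements of [1] on the costs, add stationarity, and remove independence.
2. We show that a random initial state prevents loss of rank, and that the basis becomes orthogonal while growing like $\sqrt{2\lambda_1\log t}$.
3. We replace the $O(1/t)$ estimate by the sharp path length $\log^{3/2}t$.
4. For quantized frames, we prove that the subspace converges and find the exact order of convergence of the cost.

Several ingredients are classical: the identities of recursive least squares [11], the almost-supermartingale argument [12], and averaging over blocks [13]. The exclusion of a null set of initial states is in the spirit of [14], although we use volume instead of stable manifolds. Our Jacobian bound is related to the missing-information formula for EM [15]. The single-limit proof adapts the control function of Kurdyka, Mostowski and Parusiński [16], used at infinity by Grandjean [17], and Kurdyka's proof of the gradient inequality [18].

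Section II gives the algorithm and the theorems, Section III gives two examples, and Section IV concludes. The proofs are in the appendices.

## II. Method and Results

### A. Cost Functions

Frames are vectors $d_t\in\mathbb R^p$, and a basis is a matrix $L\in\mathbb R^{p\times k}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|X\|_M^2=\operatorname{tr}(XMX^T)$.

The foreground penalty is $\omega(s)=\lambda_2\sum_{g}\|s_{|g}\|_\infty$, where the groups $g$ cover all pixels. We use only that $\omega$ is a norm and, in Theorem II.3, that it is semialgebraic. Singleton groups give OR-PCA. For $\lambda_1>0$, put

$$\hat\ell(d,L,r,s)=\tfrac12|d-Lr-s|^2+\tfrac{\lambda_1}2|r|^2+\omega(s),\qquad \ell(d,L)=\min_{r,s}\hat\ell(d,L,r,s).$$

Let $\mathbb E$ denote integration over $d$ with respect to the frame distribution $\pi$, with everything else fixed. The empirical and expected costs are

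$$f_t(L)=\frac1t\sum_{i\le t}\ell(d_i,L)+\frac{\lambda_1}{2t}\|L\|^2,\qquad f(L)=\mathbb E\,\ell(d,L).$$

### B. Online LSD

An *initial state* is a pair $(A_0,B_0)$, where $A_0$ is a positive semidefinite $k\times k$ matrix and $B_0\in\mathbb R^{p\times k}$. For $t\ge0$, put $M_t=A_t+\lambda_1I$ and $L_t=B_tM_t^{-1}$. The recursion is

$$(r_t,s_t)=\arg\min_{r,s}\hat\ell(d_t,L_{t-1},r,s),\quad A_t=A_{t-1}+r_tr_t^T,\quad B_t=B_{t-1}+(d_t-s_t)r_t^T.$$

The surrogate is

$$g_t(L)=\frac1t\sum_{i\le t}\hat\ell(d_i,L,r_i,s_i)+\frac{\lambda_1}{2t}\|L\|^2 .$$

As in the proofs of [1], both subproblems are solved exactly. Those proofs use the *zero start*, where $A_0=B_0=0$ and a separate matrix $L_0$ encodes the first frame. Theorem II.4 treats this case.

### C. Critical Subspaces

Proposition B.1 gives $\langle\nabla f(L),L\rangle=-\lambda_1\mathbb E|r|^2$, where $r$ is the optimal coefficient. A matrix with $\nabla f(L)=0$ therefore satisfies $f(L)=f(0)=\max f$. Useful limits lie at infinity, and we describe them by subspaces. For a subspace $U$, define

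$$F(U)=\mathbb E\min_{b\in U,\;s}\ \big[\tfrac12|d-b-s|^2+\omega(s)\big].$$

Call $U$ *critical* if some measurable choice of minimizers $b(d),s(d)$ satisfies

$$\mathbb E\,[(d-b-s)\,b^T]=0.\tag{1}$$

This is the first-order condition for $F$. Indeed, freezing $s$ and the coordinates of $b$ gives a tight quadratic majorant of $F$ as a function of a basis of $U$, and (1) says that its gradient vanishes. Where $F$ is differentiable, (1) is equivalent to $\nabla F=0$.

### D. Convergence Analysis

Let $\pi_t=\frac1t\sum_{i\le t}\delta_{d_i}$. Let $w_t$ be its Wasserstein distance to $\pi$, that is, the supremum of $\int\varphi\,d(\pi_t-\pi)$ over 1-Lipschitz $\varphi$. Call a sequence *negligible* if it is $O(\log^{-a}t)$ for every $a$.

**Assumption 1.** The frames and the support of $\pi$ lie in a ball $|d|\le D$, and $w_t$ is negligible.

**Assumption 2.** The measure $\pi$ is not concentrated on a $k$-dimensional subspace.

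Assumption 1 concerns an individual sequence. By Lemma A.5, it holds almost surely for bounded streams that are i.i.d., geometrically ergodic Markov, stationary with polynomial strong mixing, or periodic.

**Theorem II.1.** *Consider either of the following settings.*

*(i) Assumptions 1 and 2 hold, and the initial state lies outside a Lebesgue null set, which may depend on the stream.*

*(ii) The frames are bounded and i.i.d., and the initial state is arbitrary. The conclusions then hold almost surely.*

*Then $g_t(L_t)$, $f_t(L_t)$ and $f(L_t)$ converge to a common limit $f_\infty$, and $\nabla f(L_t)\to0$. For every limit point $P$ of $P_t=L_t(L_t^TL_t+\lambda_1I)^{-1}L_t^T$, the subspace $U=\ker(I-P)$ is critical and $F(U)=f_\infty$.*

The next theorem describes the basis. Positive constants $c,C$ may depend on the run, but not on time.

**Theorem II.2.** *In setting (i), the following hold.*

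*(a) We have*
$$\frac{L_t^TL_t}{2\lambda_1\log t}\longrightarrow I_k .$$
*Thus $\operatorname{range}L_t$ eventually has dimension $k$, and all its limit points are critical $k$-dimensional subspaces.*

*(b) For large $t$,*
$$\frac{ct}{\log^2t}I\preceq A_t\preceq\frac{Ct}{\log t}I,\qquad f(L_t)-f_\infty\ge\frac c{\log t}.$$

*(c) The path length $\sum_{t\le T}\|L_t-L_{t-1}\|$ is $O(\log^{3/2}T)$. It has exactly this order if every $k$-dimensional subspace has $\pi$-measure zero.*

Digital frames take finitely many values. For them the subspace has a single limit, even when the critical subspaces form a continuum.

**Theorem II.3.** *In setting (i), let $\pi$ have finite support. There are a critical $k$-dimensional subspace $U_\infty$, with orthogonal projector $\Pi_\infty$, and a number $c_\infty\in(0,\infty)$ such that*

$$\frac{L_tL_t^T}{2\lambda_1\log t}\longrightarrow\Pi_\infty,\qquad f(L_t)=F(U_\infty)+\frac{c_\infty+o(1)}{\log t}.$$

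Finally, we consider the zero start. It also shows that some initial states must be excluded in Theorem II.2.

**Theorem II.4.** *Under the zero start, $L_t=l_tv^T$ for all $t\ge1$, where $v$ is a fixed unit vector and $l_t$ follows O-LSD with $k=1$. For bounded i.i.d. frames, the conclusions of Theorem II.1 hold almost surely. Almost surely on the event $f_\infty<f(0)$, Theorem II.2 holds for $l_t$ with $k=1$, and so does Theorem II.3 if $\pi$ has finite support.*

## III. Examples

Both examples use $\lambda_1=1$ and notation from Appendix B.

### A. Failure of Boundedness and of the $O(1/t)$ Estimate

Let the frames be i.i.d. and uniform on the unit ball of $\mathbb R^p$, $p\ge2$. Use the zero start with $L_0\ne0$. For small $d$ the optimal foreground is $s=0$, so $r_1\ne0$ with positive probability.

On this event $L_1\neq0$, and $\|L_t\|$ is nondecreasing for $t\ge1$ by (3). Hence $\operatorname{tr}P_t\ge c$. Proposition B.1(e) gives

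$$f(L_t)\le f(0)-\tfrac12\mathbb E[u(d,0)^TP_t\,u(d,0)].$$

Since $u(d,0)=d$ near the origin, $f_\infty<f(0)$. By Theorem II.4, $\|L_t\|^2\sim2\log t$ and the path length has order $\log^{3/2}T$. Steps of size $O(1/t)$ would give a path length $O(\log T)$.

### B. Failure of Global Optimality

Take $p=2$, $k=1$ and $\omega=\|\cdot\|_1$. Let the frames be i.i.d., equal to $(12,0)$ with probability $1/3$ and to $(0,12)$ otherwise. As $L\to\infty$ along the first or second axis, $f(L)$ tends to $23/3$ or $23/6$, respectively.

Suppose $L$ is parallel to $(1,\theta)$ with $|\theta|\le1$. Then $\ell(d,L)\ge z^Td-\frac12|z|^2$ for $z=\pm(-\theta,1)$, because $z\perp L$ and $\|z\|_\infty\le1$. Thus $f(L)\ge7+4|\theta|$.

Start far out and near the first axis, with $M_0$ large. The nonnegative supermartingale (10) then starts below 8, so it stays below 9 with probability at least $1/9$. By (2) and (3), the steps are too small to jump over the sectors $\frac12\le|\theta|\le1$, where $f\ge9$.

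Hence $f_\infty\ge7>\inf f$ with positive probability, for an open set of initial states. So "critical" cannot be replaced by "globally optimal" in our theorems.

## IV. Conclusion

From a random initial state, O-LSD keeps its full rank and its subspace approaches the critical set, while its basis grows like $\sqrt{\log t}$. For quantized frames the subspace converges, and the cost converges at order $1/\log t$. The results are asymptotic and concern exact updates. They do not cover a single coordinate-descent sweep per frame, and they do not exclude saddle points of $F$.

## Appendix A. Technical Lemmas

**Lemma A.1** (Rademacher's theorem and the area formula [19]). *A locally Lipschitz map $\Phi$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is differentiable almost everywhere. If it is injective, then $\int_E|\det D\Phi|=\operatorname{vol}\Phi(E)$ for measurable $E$.*

**Lemma A.2** (Semialgebraic geometry [20], [21]).

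*(a) Sets and functions defined by first-order formulas from semialgebraic ones are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.*

*(b) A semialgebraic function of one variable has a convergent, termwise differentiable Puiseux expansion at $0^+$ and at $\infty$.*

*(c) In a semialgebraic family of functions of one variable, each function is $C^1$ and monotone between a uniformly bounded number of break points.*

The next inequality is of the type proved in [22].

**Lemma A.3.** *Let $f$ be $C^1$ and semialgebraic, and let $y\in\mathbb R$. There is $\epsilon>0$ such that $0<f(L)-y<\epsilon$ implies $\|L\|\,\|\nabla f(L)\|\ge\epsilon(f(L)-y)$.*

*Proof.* Otherwise select a counterexample $L(\epsilon)$ semialgebraically, and put $x(\epsilon)=f(L(\epsilon))-y$. The Puiseux expansions give $\epsilon x'/x\to\alpha>0$ and $\epsilon\|L'\|\le C\|L\|$. But then $\epsilon x'\le C\|L\|\|\nabla f\|\le C\epsilon x$, a contradiction. ∎

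Call a sequence of functions $\varphi_t$ on the ball $|d|\le D$ *admissible* if, for some $a\ge0$,

$$\sup|\varphi_t|+\operatorname{Lip}\varphi_t+t\sup|\varphi_{t+1}-\varphi_t|=O(\log^at).$$

Sums and products of admissible sequences are admissible.

**Lemma A.4** (Averaging). *Under Assumption 1, if $\varphi_t$ is admissible, then $\sum_t(\varphi_t(d_{t+1})-\mathbb E\varphi_t)/t$ converges and its tails are negligible.*

*Proof.* Fix $\beta>a+1$. Cut $[T,\infty)$ into blocks $[n,n')$ with $n'-n=\lceil n/\log^\beta n\rceil$. Within a block, replacing $\varphi_t/t$ by $\varphi_n/n$ changes each term by $O(t^{-1}\log^{a-\beta}t)$. After this replacement, the sum over $[n,m)$, for $m\le n'$, is

$$\frac mn\int\varphi_n\,d(\pi_m-\pi)-\int\varphi_n\,d(\pi_n-\pi)=O(\log^{a-2\beta}n).$$

The sum of $1/t$ over a block has order $\log^{-\beta}n$. So every partial sum starting at $T$ is $O(\sum_{t\ge T}t^{-1}\log^{a-\beta}t)=O(\log^{a+1-\beta}T)$. Since $\beta$ is arbitrary, the lemma follows. ∎

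**Lemma A.5.** *Suppose the frames are random and bounded, and the mean of $|\pi_t(Q)-\pi(Q)|$ is $O(t^{-\beta})$ for some $\beta>0$, uniformly over Borel sets $Q$. Then Assumption 1 holds almost surely.*

*Proof.* A partition into cells of diameter $\epsilon$ bounds the mean of $w_t$ by $\epsilon+C\epsilon^{-p}t^{-\beta}$, and hence by $Ct^{-\beta/(p+1)}$. For a large integer $m$, the Borel–Cantelli lemma gives $w_{j^m}=O(1/j)$. Between consecutive times $j^m$, the measure $\pi_t$ moves by $O(1/j)$ in total variation. ∎

For the random examples in Section II-D, the hypothesis follows by summing covariances. For periodic streams it is immediate.

## Appendix B. Propositions

Replacing $(L,r,M,B)$ by $(L/\sqrt{\lambda_1},\sqrt{\lambda_1}r,\lambda_1M,\sqrt{\lambda_1}B)$, we assume $\lambda_1=1$. The proofs use only that $M_0\succ0$. Throughout, $|d|\le D$. Put

$$N=I+L^TL,\qquad P=LN^{-1}L^T,\qquad q(d,s,P)=\tfrac12(d-s)^T(I-P)(d-s)+\omega(s).$$

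**Proposition B.1.** *The minimizer $(r,s)$ defining $\ell(d,L)$ is unique. Put $y=d-s$ and $u=y-Lr$. With constants independent of $d$ and $L$:*

*(a) $r=L^Tu=N^{-1}L^Ty$ and $|u|^2+|r|^2\le D^2$. Also $|s|,|y|,|N^{1/2}r|\le C$.*

*(b) $c\operatorname{dist}(d,\operatorname{range}L)^2\le\ell(d,L)\le D|u|$.*

*(c) $(u,r)$ is Lipschitz in $(d,L)$, and $\nabla_d\ell=u$, $\nabla_L\ell=-ur^T$. Thus $\nabla f$ is bounded and Lipschitz.*

*(d) For all $(r',s')$, $\ \hat\ell(d,L,r',s')-\ell(d,L)\ge\frac12|d-Lr'-s'-u|^2+\frac12|r'-r|^2$.*

*(e) For all $(r',s')$, $\ \hat\ell(d,L,r',s')=q(d,s',P)+\frac12\big|N^{1/2}\big(r'-N^{-1}L^T(d-s')\big)\big|^2$.*

*Proof.* The form $|Lr+s|^2+|r|^2$ is positive definite, so the minimizer is unique. (For the $\ell_1$ penalty this is noted in [7].) The optimality conditions are $r=L^Tu$ and $u\in\partial\omega(s)$. Expanding around the minimizer gives (d), and completing the square gives (e).

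Comparison with $(0,0)$ and $(0,d)$ gives $\ell\le\frac12|d|^2$ and $\omega(s)\le\omega(d)$. Together with $|N^{1/2}r|^2=y^TPy$, this proves (a).

For (b), note that $u^Td=|u|^2+|r|^2+\omega(s)\ge\ell$, and that one of $|u|,|s|$ is at least half the stated distance.

For (c), take two problems, and let $\Delta$ denote unprimed minus primed quantities. Monotonicity of $\partial\omega$ gives $\langle\Delta u,\Delta s\rangle\ge0$. Substituting $s=d-Lr-u$ and $r=L^Tu$ yields

$$|\Delta u|^2+|\Delta r|^2\le\langle\Delta u,\Delta d-(\Delta L)r'\rangle+\langle\Delta r,(\Delta L)^Tu'\rangle.$$

Hence $|(\Delta u,\Delta r)|\le|\Delta d|+D\|\Delta L\|$. The gradient formulas follow by inserting the minimizer of each problem into the other. ∎

Write $y_t=d_t-s_t$, $u_t=y_t-L_{t-1}r_t$, $h_t=M_t^{-1}r_t$ and $\gamma_t=r_t^Th_t$. The recursion and the Sherman–Morrison formula give

$$L_t-L_{t-1}=u_th_t^T,\qquad M_{t-1}^{-1}-M_t^{-1}=\frac{h_th_t^T}{1-\gamma_t},\qquad\frac{\det M_{t-1}}{\det M_t}=1-\gamma_t.\tag{2}$$

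Since $L_{t-1}^Tu_t=r_t$,

$$N_t-N_{t-1}=r_th_t^T+h_tr_t^T+|u_t|^2h_th_t^T.\tag{3}$$

Let $J_t(L)=\sum_{i\le t}\hat\ell(d_i,L,r_i,s_i)+\frac12\|L-L_0\|_{M_0}^2$. This quadratic is minimized at $L_t$. Evaluating it at $L_{t-1}$ gives, by induction,

$$J_t(L)=tv_t+\tfrac12\|L-L_t\|_{M_t}^2,\qquad v_t=\frac1t\sum_{i\le t}\big(\ell(d_i,L_{i-1})-\tfrac12\gamma_i|u_i|^2\big)\ge0.\tag{4}$$

Finally, put $e_t=g_t(L_t)-f_t(L_t)\ge0$.

**Proposition B.2.** *For every bounded stream and initial state, $\|L_t\|^2-2\log\det M_t$ converges. Moreover,*

$$\|L_t\|^2=O(\log t),\qquad\sum_{i\le t}\gamma_i\le k\log t+O(1),\qquad\operatorname{tr}(N_tM_t)=O(t).$$

*Under Assumption 1, $v_t-g_t(L_t)$ and $f_t(L_t)-f(L_t)$ are negligible.*

*Proof.* By (2), $\sum|h_t|^2\le\operatorname{tr}M_0^{-1}$, and hence $\sum\gamma_t^2<\infty$. By (3), the increments of $\|L_t\|^2-2\log\det M_t$ are

$$2\gamma_t+2\log(1-\gamma_t)+|u_t|^2|h_t|^2,$$

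which are absolutely summable. The first two bounds follow from $M_t\preceq CtI$. The third follows from $\|L_t\|_{M_t}^2\le2J_t(0)=O(t)$. The last two differences are $O(w_t+t^{-1}\log t)$, because $\ell(\cdot,L)$ is $D$-Lipschitz. ∎

The next proposition is what prevents loss of rank.

**Proposition B.3.** *Fix $d$. For $M\succ0$, let $\Phi_d(M,B)=(M',B')=(M+rr^T,B+yr^T)$, where $r,y$ are computed at $L=BM^{-1}$. Then $\Phi_d$ is locally Lipschitz and injective. Almost everywhere, $|\det D\Phi_d|\ge1$ and*

$$1+\tfrac12|u|^2\operatorname{tr}(N^{-1}M^{-1})\le|\det D\Phi_d|\left(\frac{\det M'}{\det M}\right)^k.\tag{5}$$

*Proof.* Local Lipschitz continuity follows from Proposition B.1(c). For injectivity, define

$$\psi(X)=\tfrac12\|X\|_{M'}^2-\langle B',X\rangle-\ell(d,X).$$

Since $\ell(d,X)\le\hat\ell(d,X,r,s)$, we have $\psi(X)\ge\frac12\|X\|_M^2-\langle B,X\rangle+\text{const}$, with equality at $X=L$. The right side is uniquely minimized at $L$, so $\psi$ is too. Thus $(M',B')$ determines $L$, then $r$ and $y$, and then $(M,B)$.

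For the Jacobian, factor $\Phi_d$ as

$$(M,B)\mapsto(M,L)\mapsto(M',L)\mapsto(M',\,LM'-\nabla_L\ell(d,L)).$$

Work at an $L$ where $(u,r)$ is differentiable, which is almost every $L$. The first two factors have determinants $(\det M)^{-p}$ and $1$. The third has the determinant of the quadratic form $Q(X)=\|X\|_{M'}^2-\nabla_L^2\ell[X,X]$.

The two sides of $\ell(d,L+\epsilon X)\le\hat\ell(d,L+\epsilon X,r+\epsilon z,s)$ agree to first order in $\epsilon$. Their second-order terms give

$$\nabla^2_L\ell[X,X]\le|Xr|^2+z^TNz-2z^T(X^Tu-L^TXr).$$

Minimizing over $z$, we obtain

$$Q(X)\ge\|X\|_M^2+|N^{-1/2}(X^Tu-L^TXr)|^2.$$

The substitution $X=YM^{-1/2}$ absorbs the factor $(\det M)^{-p}$. Therefore $|\det D\Phi_d|\ge\det(I+\Lambda^*\Lambda)\ge1+\|\Lambda\|^2$, where

$$\Lambda Y=N^{-1/2}M^{-1/2}Y^Tu-N^{-1/2}L^TYM^{-1/2}r.$$

The two terms of $\Lambda$ have squared Hilbert–Schmidt norms $|u|^2\operatorname{tr}(N^{-1}M^{-1})$ and $(\operatorname{tr}P)\,r^TM^{-1}r$. Hence

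$$\tfrac12|u|^2\operatorname{tr}(N^{-1}M^{-1})\le\|\Lambda\|^2+k\,r^TM^{-1}r.$$

Since $\det M'/\det M=1+r^TM^{-1}r$, (5) follows. ∎

Put $\zeta_t=\operatorname{tr}(N_t^{-1}M_t^{-1})$ and $K_t=tM_t^{-1}$. Call a run *regular* if $\sum_{t\le T}\zeta_t=O(\log T)$.

**Proposition B.4.** *Suppose that some numbers $\theta_t\ge0$ satisfy $\sum_{t\le T}\theta_t\ge cT$ and $\sum_{t\le T}\theta_t\zeta_{t-1}=O(\log T)$ for large $T$. This holds in particular in a regular run. Then*

$$\|M_t^{-1}\|=O(t^{-1}\log^2t),\qquad\|M_{t+1}^{-1}-M_t^{-1}\|=O(t^{-2}\log^4t).\tag{6}$$

*The sequences $u(\cdot,L_t)$, $r(\cdot,L_t)$, $\ell(\cdot,L_t)$, $L_t$, $N_t^{-1}$, $K_t$ and $\nabla f(L_t)$ are admissible.*

*Proof.* For $t\le T$, Proposition B.2 and the monotonicity of $M_t$ give $\zeta_{t-1}\ge c\|M_T^{-1}\|/\log T$. This proves the first bound. The second follows from (2), as does $\|L_{t+1}-L_t\|=O(t^{-1}\log^2t)$. Admissibility then follows from Proposition B.1(c). ∎

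By (6), replacing $M_{t+1}^{-1}$ by $K_t/t$ in the applications of Lemma A.4 below adds only a convergent series with negligible tails.

**Proposition B.5.** *Under Assumptions 1 and 2, the run is regular for almost every initial state.*

*Proof.* Let $n$ be the dimension of the state space, and let $\Psi_T=\Phi_{d_T}\circ\dots\circ\Phi_{d_1}$. By Lemma A.1 and Proposition B.3, the preimage of a null set under $\Phi_d$ is null. So, for almost every initial state, (5) and the chain rule apply at every step.

The injective map $\Psi_T$ sends a compact set $E$ into a ball of radius $CT$. Thus $\int_E|\det D\Psi_T|\le CT^n$. It follows that $\sum_TT^{-n-2}|\det D\Psi_T|$ is finite almost everywhere, so $\log|\det D\Psi_T|=O(\log T)$.

Take logarithms in (5) and sum. Since $|u_t|^2\zeta_{t-1}\le D^2\operatorname{tr}M_0^{-1}$, we obtain

$$\sum_{t\le T}|u_t|^2\zeta_{t-1}=O(\log T).\tag{7}$$

Assumption 2 and Proposition B.1(b) give $f_*=\inf f>0$. By (4),

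$$D\sum_{t\le T}|u_t|\ge Tv_T\ge\sum_{t\le T}\ell(d_t,L_T)\ge T(f_*-Dw_T).$$

Hence Proposition B.4 applies with $\theta_t=|u_t|^2$. Now apply Lemma A.4 to $\varphi_t=|u(\cdot,L_t)|^2\operatorname{tr}(N_t^{-1}K_t)$. It turns (7) into $\sum_{t\le T}\zeta_t\,\mathbb E|u(d,L_t)|^2=O(\log T)$. Finally, $\mathbb E|u|^2\ge(f_*/D)^2$. ∎

**Proposition B.6.** *Consider a regular run under Assumption 1, and put $a_t=\|\nabla f(L_t)\|_{M_t^{-1}}^2$. Then $f(L_t)$ and $v_t$ have a common limit $f_\infty$, and $e_t\to0$. Up to negligible terms,*

$$f(L_T)-f_\infty=\sigma_T:=\sum_{t\ge T}a_t<\infty,\tag{8}$$

$$v_T-f_\infty=\sum_{t\ge T}\frac{e_t}{t+1}<\infty.\tag{9}$$

*Proof.* By (2), (6) and the Lipschitz continuity of $\nabla f$,

$$f(L_{t+1})-f(L_t)=t^{-1}\langle\nabla f(L_t),u_{t+1}r_{t+1}^TK_t\rangle+O(t^{-2}\log^4t).$$

Lemma A.4 replaces the main term by $-a_t$. Since $f\ge0$, the series $\sum a_t$ converges, and (8) follows. Next, (4) and Proposition B.2 give

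$$(t+1)(v_{t+1}-v_t)=\ell(d_{t+1},L_t)-f(L_t)-e_t+\text{negligible}.$$

By Lemma A.4 and $v_t\ge0$, both $v_t$ and $\sum e_t/(t+1)$ converge. Then $e_t=v_t-f(L_t)+o(1)$ converges, and its limit must be zero. This gives (9). ∎

## Appendix C. Proof Details

In setting (i), the excluded null set is that of Proposition B.5. The proofs of Theorems II.2 and II.3 use Assumption 2 only through regularity.

### Proof of Theorem II.1

*Costs.* In setting (i), use Propositions B.2, B.5 and B.6.

In setting (ii), Proposition B.1(c) and (2) give a constant $C_0$, depending only on $D$, such that

$$f(L_t)\le f(L_{t-1})+\langle\nabla f(L_{t-1}),u_tr_t^TM_{t-1}^{-1}\rangle+C_0\operatorname{tr}(M_{t-1}^{-1}-M_t^{-1}).$$

Given the past, the inner product has mean $-\|\nabla f(L_{t-1})\|^2_{M_{t-1}^{-1}}$. Therefore

$$f(L_t)+C_0\operatorname{tr}M_t^{-1}\tag{10}$$

is a nonnegative supermartingale, and $f(L_t)$ converges almost surely. By (4), Proposition B.2 and the strong law for bounded martingale differences, $v_t$ has the same limit. By Lemma A.5 and Proposition B.2, so do $g_t(L_t)$ and $f_t(L_t)$. Thus $e_t\to0$ in both settings.

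*Gradient.* Fix $t$ and put $\tilde u_i=y_i-L_tr_i$. The equation $\nabla J_t(L_t)=0$ and Proposition B.1(d) give

$$\frac1t\sum_{i\le t}\tilde u_ir_i^T=\frac1t(L_t-L_0)M_0,\tag{11}$$

$$\frac1t\sum_{i\le t}\big(|\tilde u_i-u(d_i,L_t)|^2+|r_i-r(d_i,L_t)|^2\big)\le2e_t.\tag{12}$$

Since $\nabla f=-\mathbb E[ur^T]$, we get $\|\nabla f(L_t)\|\le C(\sqrt{e_t}+w_t+t^{-1}\log t)\to0$.

*Limit points.* Let $P_t\to P$ along a subsequence. We may assume that the measures $\nu_t=\frac1t\sum_{i\le t}\delta_{(d_i,s_i)}$, which live on a fixed compact set, converge weakly to some $\nu$. Its first marginal is $\pi$.

The function $\phi(d,P)=\min_sq(d,s,P)$ is continuous on $0\preceq P\preceq I$, because $s$ may be restricted to a compact set. Proposition B.1(e) gives $\ell(d,L_t)=\phi(d,P_t)$ and

$$e_t\ge\int\big(q(d,s,P_t)-\phi(d,P_t)\big)\,d\nu_t+\frac1{2t}\sum_{i\le t}|L_tr_i-P_ty_i|^2.$$

Both terms tend to zero. The first shows that $s$ minimizes $q(d,\cdot,P)$ $\nu$-almost surely. With $y=d-s$, this means $(I-P)y\in\partial\omega(s)$. The second, combined with (11) multiplied by $L_t^T$, gives

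$$(I-P)\Big(\int yy^T\,d\nu\Big)P=0.\tag{13}$$

If $Px=\theta x$ with $0<\theta<1$, then (13) forces $x^Ty=0$ almost surely. Hence $Py=\Pi y$ almost surely, where $\Pi$ projects onto $U=\ker(I-P)$. So $s$ also minimizes $q(d,\cdot,\Pi)$, with the same value, and $F(U)=\mathbb E\phi(d,\Pi)=\mathbb E\phi(d,P)=f_\infty$.

The minimizers of $q(d,\cdot,\Pi)$ form a compact convex set on which $(I-\Pi)(d-s)$ is constant. Let $s(d)$ be the conditional mean of $s$ given $d$ under $\nu$, and let $b(d)=\Pi(d-s(d))$. These are minimizers in the definition of $F(U)$, and (13) becomes (1). ∎

### Proof of Theorem II.2

By (6) and Proposition B.2,

$$\operatorname{tr}N_t=2k\log t+O(\log\log t).\tag{14}$$

To show that the eigenvalues of $N_t$ are asymptotically equal, we compute $\operatorname{tr}N_t^2$. Put

$$R(L)=\mathbb E[rr^T],\quad R_t=R(L_t),\quad S_t=N_t^{1/2}R_tN_t^{1/2},\quad Z_t=t^{-1}N_t^{1/2}M_tN_t^{1/2}.$$

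The matrices $S_t$ are bounded by Proposition B.1(a). Write $[x]_T=(\log T)^{-1}\sum_{t\le T}x_t/t$ for the logarithmic mean of a sequence.

*Step 1: three averages.* We claim that

$$[\operatorname{tr}Z^{-1}]_T\le C,\qquad[\operatorname{tr}SZ^{-1}]_T\le k+\frac C{\log T},\qquad\epsilon_T:=[\,\|S-Z\|\,]_T+\frac1{\log T}\to0.\tag{15}$$

The first statement is regularity. For the second, $\operatorname{tr}S_tZ_t^{-1}=\mathbb E[r^TK_tr]$, with $r=r(d,L_t)$. Lemma A.4 identifies the corresponding sum with $\sum_{t\le T}\gamma_t+O(1)$.

For the third, put $\xi_i=N_t^{1/2}r_i$ and $\xi_i^*=N_t^{1/2}r(d_i,L_t)$. Up to negligible terms, $Z_t=\frac1t\sum\xi_i\xi_i^T$ and $S_t=\frac1t\sum\xi_i^*\xi_i^{*T}$. The $\xi_i^*$ are bounded, and (12) gives $\frac1t\sum|\xi_i-\xi^*_i|^2\le Ce_t\log t$. By the Cauchy–Schwarz inequality,

$$\epsilon_T\le C\big([e_t\log t]_T^{1/2}+[e_t\log t]_T+1/\log T\big).\tag{16}$$

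Since $\sum e_t/t<\infty$, Kronecker's lemma gives $[e_t\log t]_T\to0$.

*Step 2: $SZ^{-1}$ is close to $I$ on average.* Fix a large $T$ and let $\delta=\epsilon_T^{1/3}$. Let $\mathcal T$ be the set of $t\le T$ with $\|S_tZ_t^{-1}-I\|>\delta$. By (15),

$$[1_{\mathcal T}]_T\le\delta^{-1/2}\big[\|S-Z\|^{1/2}\|Z^{-1}\|^{1/2}\big]_T\le C\delta.$$

Outside $\mathcal T$ we have $\operatorname{tr}SZ^{-1}\ge k-C\delta$. The second bound in (15) therefore gives $[1_{\mathcal T}\operatorname{tr}SZ^{-1}]_T\le C\delta$. Also,

$$\|SZ^{-1}\|^2\le\operatorname{tr}S\cdot\operatorname{tr}(SZ^{-1})\cdot\operatorname{tr}Z^{-1}.$$

Applying the Cauchy–Schwarz inequality on $\mathcal T$, we conclude that

$$[\,\|SZ^{-1}-I\|\,]_T\le C\sqrt\delta=C\epsilon_T^{1/6}.\tag{17}$$

*Step 3: part (a).* By (3) and (6), the difference $\operatorname{tr}N_{t+1}^2-\operatorname{tr}N_t^2$ equals $4t^{-1}r_{t+1}^TN_tK_tr_{t+1}$ plus a summable term. Moreover, $\mathbb E[r^TN_tK_tr]=\operatorname{tr}(N_tZ_t^{-1}S_t)$. Lemma A.4, (14) and (17) give

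$$\operatorname{tr}N_T^2=4k\log^2T\,\big(1+O(\epsilon_T^{1/6})\big).$$

Expanding the square and using (14) again,

$$\big\|N_T/(2\log T)-I\big\|^2=O(\epsilon_T^{1/6}).\tag{18}$$

In particular, $P_t$ differs by $o(1)$ from the projector onto $\operatorname{range}L_t$. Theorem II.1 completes (a).

*Step 4: part (b).* The bounds on $A_t$ follow from (6), (18) and $\operatorname{tr}(N_tM_t)=O(t)$.

Next we show that $f_\infty<f(0)$. Proposition B.1(d), with $(r',s')=(0,s(d,0))$, gives $f(0)-f(L_t)\ge\frac12\operatorname{tr}R_t$. By (15) and (17), $S_t$ does not tend to zero. So $f(0)-f(L_t)\ge c/\log t$ infinitely often. By (8), $f_\infty\le f(L_t)$ up to a negligible term, and the claim follows.

Write $b=L_t\,r(d,L_t)$. Moving $b$ into the foreground gives $\ell(d,0)\le\ell(d,L_t)+\omega(b)$. Thus, for all large $t$,

$$\mathbb E|b|^2\ge c,\qquad\operatorname{tr}R_t\ge c/\log t.\tag{19}$$

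Since $\langle\nabla f(L_t),L_t\rangle=-\operatorname{tr}R_t$, we have

$$a_t\ge\frac{(\operatorname{tr}R_t)^2}{\|L_t\|_{M_t}^2}\ge\frac c{t\log^2t}.$$

Hence $\sigma_t\ge c/\log t$, and (8) gives (b).

*Step 5: part (c).* We have $|r_t|\le C/\sqrt{\log t}$ and $\|M_t^{-1}\|\le C\zeta_t\log t$. So $\|L_t-L_{t-1}\|\le C\zeta_t\sqrt{\log t}$, and regularity gives the upper bound.

Suppose every $k$-dimensional subspace is $\pi$-null. Compactness of the Grassmannian gives $\sup_U\pi\{\operatorname{dist}(d,U)\le\delta\}\to0$ as $\delta\to0$. Since $b$ is bounded, Proposition B.1(b) and (19) show that $\varphi_t=|u(\cdot,L_t)|^2|b|^2$ has $\mathbb E\varphi_t\ge c$. By (2) and parts (a) and (b),

$$\|L_{t+1}-L_t\|\ge c\,\varphi_t(d_{t+1})\sqrt{\log t}\,/\,t.$$

Sum over $\sqrt T\le t<T$ and apply Lemma A.4. ∎

### Proof of Theorem II.3

The function $f$ is now semialgebraic. Write $\tau=\log t$ and $I_j=\{t:2^j\le\log t<2^{j+1}\}$. The letter $\delta$ denotes a positive constant, which may be decreased finitely many times.

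*Step 1: preliminary rates.* Lemma A.3, (8) and Theorem II.2 give

$$a_t\ge\|\nabla f(L_t)\|^2/\|M_t\|\ge c\sigma_t^2/t.$$

Thus $1/\sigma_{t+1}-1/\sigma_t\ge c/t$, and so $c/\tau\le\sigma_t\le C/\tau$.

Let $x_t$ be the tail sum in (9). By (8), (9) and Proposition B.2,

$$(t+1)x_{t+1}-tx_t=x_t-e_t=O(1/\tau).$$

Hence $x_t=O(1/\tau)$, and $\sum_{t\in I_j}\tau e_t/t=O(1)$. Now (16) and (18) give

$$\epsilon_t=O(\tau^{-1/3}),\qquad\|N_t/(2\tau)-I\|=O(\tau^{-1/36}).\tag{20}$$

*Step 2: a control function.* For $L$ of full rank, let $\Pi$ be the projector onto its range, and put

$$\rho=\|L\|^2/k,\quad V=L/\sqrt\rho,\quad\Theta=V^TV,\quad\chi=\rho\,(f(L)-f_\infty),\quad\eta=\rho^{3/2}\|(I-\Pi)\nabla f(L)\|.$$

For a suitable $C_1$, all late iterates lie in the semialgebraic set

$$\mathcal R=\{L:\ \|\Theta-I\|\le\rho^{-1/40}\le\tfrac12,\ |\chi|\le C_1\}.$$

On $\mathcal R$ we have $\|R\|\le C/\rho$. Since $\Pi\nabla f=-L(L^TL)^{-1}R$ and $R$ is symmetric, a $C^1$ curve in $\mathcal R$ satisfies

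$$\sqrt\rho\,\langle\Pi\nabla f,\dot V\rangle=-\operatorname{tr}(R\,\Theta^{-1}V^T\dot V)=-\tfrac12\operatorname{tr}(R\dot\Theta)+O(\rho^{-41/40}\|\dot V\|).$$

Using $\dot L=\frac{\dot\rho}{2\rho}L+\sqrt\rho\,\dot V$, we obtain

$$\Big|\dot\chi-\big(\chi-\tfrac12\rho\operatorname{tr}R\big)\frac{\dot\rho}\rho\Big|\le C\big((\eta+\rho^{-1/40})\|\dot V\|+\|\dot\Theta\|\big).\tag{21}$$

*Step 3: two inequalities on $\mathcal R$.* First, for large $\rho$,

$$\big|\chi-\tfrac12\rho\operatorname{tr}R\big|\le C\rho^{-\delta}(1+\eta).\tag{22}$$

Indeed, the slices of $\mathcal R$ with fixed $\rho$ are compact, and they are nonempty for large $\rho$. Select semialgebraically a maximizer $L(\rho)$ of $|\chi-\frac12\rho\operatorname{tr}R|/(1+\eta)$ on each slice. Along this curve $\chi,V,\Theta$ are bounded. By Lemma A.2(b), their derivatives with respect to $\log\rho$ are $O(\rho^{-\delta})$. So (21) gives (22).

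Second, for each $z_*\in\mathbb R$ there are $\theta\in(\frac12,1)$ and $m,z_0>0$ such that, on $\mathcal R$,

$$\chi-z_*\le z_0\quad\Longrightarrow\quad\chi-z_*\le\eta^{1/\theta}+\rho^{-1/m}.\tag{23}$$

To prove this, let $\psi(\rho,z)$ be the infimum of $\min(1,\eta)$ over the part of the slice where $\chi=z_*+z$. Put $\psi=1$ if that part is empty. Let $\psi_\infty(z)=\lim_{\rho\to\infty}\psi(\rho,z)$. By Lemma A.2, one of two alternatives holds for all small $z>0$:

- $\psi_\infty(z)>z^\theta$ for some rational $\theta\in(\frac12,1)$;
- $\psi_\infty(z)<\kappa z$ for some constant $\kappa$.

In either case the same inequality holds for $\psi(\rho,z)$ once $\rho$ exceeds a semialgebraic function of $z$. It therefore holds for $0<z\le z_0$ and $\rho\ge z^{-m}$, with a suitable $z_0$ and integer $m$. The first alternative then gives (23).

We rule out the second. Assume $\kappa z_0<1$, and select $L(\rho,z)$ semialgebraically with $\chi=z_*+z$ and $\eta<\kappa z$. Fix $0<z_1<z_0$ and $\rho\ge z_1^{-m}$, and use $z\in[z_1,z_0]$ as the parameter. By Lemma A.2(c),

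$$\int\|\dot V\|\,dz\le C,\qquad\int\|\dot\Theta\|\,dz\le C\rho^{-1/40},$$

uniformly in $\rho$ and $z_1$. In (21) we have $\dot\chi=1$ and $\dot\rho=0$. Dividing by $z$ and integrating gives

$$\log(z_0/z_1)\le C(\kappa+\rho^{-1/40}/z_1).$$

Letting $\rho\to\infty$ and then $z_1\to0$ gives a contradiction.

*Step 4: descent of the control function.* Split $a_t=a_t^\parallel+a_t^\perp$, where

$$a_t^\parallel=\|\Pi_t\nabla f(L_t)\|^2_{M_t^{-1}},\qquad a_t^\perp=\|(I-\Pi_t)\nabla f(L_t)\|^2_{M_t^{-1}}.$$

For every $\beta$ we have $a_t^\parallel\ge2\beta\operatorname{tr}R_t-\beta^2\|L_t\|_{M_t}^2$. Take $\beta=1/(2t\tau)$, and recall that $\|L_t\|^2_{M_t}\le t\operatorname{tr}Z_t$ and $\|M_t\|\le Ct/\tau$. With $\eta_t=\eta(L_t)$, we get

$$2t\tau^2a_t^\parallel\ge2\tau\operatorname{tr}R_t-\tfrac12\operatorname{tr}Z_t,\qquad t\tau^2a_t^\perp\ge c\eta_t^2.\tag{24}$$

Let $z_t=2\tau\sigma_t$, so that $z_t=\chi(L_t)+O(\tau^{-\delta})$. By (20) and (22),

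$$2\tau\operatorname{tr}R_t=\operatorname{tr}S_t+O(\tau^{-\delta}),\qquad z_t=\tfrac12\operatorname{tr}S_t+O(\tau^{-\delta}(1+\eta_t)).$$

Since $z_{t+1}-z_t\le2\sigma_t/t-2\tau a_t$, it follows that

$$t\tau(z_{t+1}-z_t)\le\tfrac12\operatorname{tr}(Z_t-S_t)+C\tau^{-\delta}(1+\eta_t)-2t\tau^2a_t^\perp.$$

By (24) and Young's inequality, half of the last term absorbs the term in $\eta_t$. Thus

$$z_{t+1}-z_t\le-\tau a_t^\perp+C\,\frac{\|S_t-Z_t\|+\tau^{-\delta}}{t\tau}.$$

By (20), the error terms sum to $O(2^{-\delta j})$ over $I_j$. Therefore $z_t$ converges to a limit $z_*$, which is positive by Step 1, and

$$\sum_{i\ge t}a_i^\perp\log i\le\chi(L_t)-z_*+C\tau^{-\delta}.\tag{25}$$

By (8), $\tau(f(L_t)-f_\infty)\to c_\infty=z_*/2$.

*Step 5: convergence of the subspace.* Put

$$H_j=2^{-\delta j}+\sum_{t\in I_j}\tau a_t^\perp,\qquad\Sigma_j=\sum_{i\ge j}H_i<\infty.$$

By (24), some $t\in I_j$ has $\eta_t^2\le CH_j$. Applying (25) and (23) at this time gives $\Sigma_{j+1}\le CH_j^{1/(2\theta)}+C2^{-\delta j}$. For large $j$ we have $2^{-\delta j}\le H_j\le1$, so $\Sigma_j\le CH_j^{1/(2\theta)}$. Hence

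$$\sqrt{H_j}\le CH_j\Sigma_j^{-\theta}\le C\int_{\Sigma_{j+1}}^{\Sigma_j}x^{-\theta}\,dx,$$

and $\sum_j\sqrt{H_j}<\infty$.

On the set $L^TL\succeq I$, the map $L\mapsto\Pi$ has bounded first and second derivatives. Its derivative in the direction $X$ is $Y+Y^T$, where $Y=(I-\Pi)X(L^TL)^{-1}L^T$.

By (2), (6) and Lemma A.4, the increment $\Pi_{t+1}-\Pi_t$ equals this derivative at $X=-\nabla f(L_t)M_t^{-1}$, up to the terms of a convergent series. For that direction,

$$\|Y\|^2\le a_t^\perp\operatorname{tr}\big(M_t^{-1}(L_t^TL_t)^{-1}\big)\le2a_t^\perp\zeta_t.$$

By regularity and the Cauchy–Schwarz inequality,

$$\sum_{t\in I_j}\sqrt{a_t^\perp\zeta_t}\le\sqrt{2^{-j}H_j\cdot C2^j}\le C\sqrt{H_j}.$$

So $\Pi_t$ converges to a projector $\Pi_\infty$. Theorems II.1 and II.2(a) give the remaining assertions. ∎

### Proof of Theorem II.4

Choose a unit vector $v$ with $r_1\in\mathbb Rv$. Since $r_{t+1}=L_t^Tu_{t+1}$, induction shows that every $r_t$ lies in $\mathbb Rv$, that $v$ is an eigenvector of $M_t$, and that $L_t=l_tv^T$. The pair $(v^TM_tv,B_tv)$ obeys the recursion with $k=1$.

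Take the state after the first frame as the initial state. This changes $g_t(L_t)$ and $f_t(L_t)$ by $O(t^{-1}\log t)$, so Theorem II.1(ii) applies.

In the one-column run, (4) gives

$$\tfrac12|l_t|^2M_t=J_t(0)-tv_t\ge t\,\big(f(0)-f_\infty-o(1)\big).$$

If $f_\infty<f(0)$, then $\zeta_t=O(1/t)$. The run is regular, and the proofs of Theorems II.2 and II.3 apply. ∎

## References

[1] J. Zhang, X. Jia, J. Hu, and J. Chanussot, "Online structured sparsity-based moving object detection from satellite videos," arXiv:1911.12989, 2019.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[3] X. Liu, G. Zhao, J. Yao, and C. Qi, "Background subtraction based on low-rank and structured sparse decomposition," *IEEE Trans. Image Process.*, vol. 24, 2015.

[4] J. Feng, H. Xu, and S. Yan, "Online robust PCA via stochastic optimization," in *NIPS*, 2013.

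[5] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, vol. 11, 2010.

[6] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," in *NIPS*, 2013.

[7] J. Shen, P. Li, and H. Xu, "Efficient online minimization for low-rank subspace clustering," arXiv:1503.08356.

[8] H. Lyu, D. Needell, and L. Balzano, "Online matrix factorization for Markovian data and applications to network dictionary learning," *J. Mach. Learn. Res.*, vol. 21, 2020.

[9] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

[10] W. Powell and H. Lyu, "Stochastic optimization with arbitrary recurrent data sampling," in *ICML*, 2024.

[11] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

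[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[13] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *COLT*, 2016.

[15] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 39, 1977.

[16] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, 2000.

[17] V. Grandjean, "On the limit set at infinity of a gradient trajectory of a semialgebraic function," *J. Differential Equations*, vol. 233, 2007.

[18] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

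[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[22] D. D'Acunto and V. Grandjean, "On gradient at infinity of semialgebraic functions," *Ann. Polon. Math.*, vol. 87, 2005.
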